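# Safety Control of Positive Monotone Systems: A Volume Argument for s-Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive monotone system can often be kept in a lower-set by repeating a finite list of controls, called an s-sequence. Sadraddini and Belta showed that such lists are almost necessary: if the safe set is bounded and the dynamics are strictly monotone in the disturbance, then a safe strategy yields an s-sequence of bounded length once the disturbance bound is lowered by $\varepsilon$. Their proof discretizes the state space. In this paper, we give a proof without discretization. Each step of a safe trajectory determines a box in the safe set, two of these boxes must meet, and any common point is the initial state of an s-sequence. For strict monotonicity with rate $\alpha$ and a safe lower-set $\mathcal S\subset\mathbb R_+^n$ of finite volume, the length is at most $\operatorname{vol}(\mathcal S)/(\alpha\varepsilon)^n$. For bounded $\mathcal S$, a separate argument lowers the exponent to $n-1$, which is optimal among bounds whose constant depends only on $\mathcal S$.

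## I. Introduction

A safety controller must keep the state in a prescribed region whatever the disturbances do. The usual certificate is a robust control invariant set [3], and such sets are hard to compute in general. For monotone systems [4] with a largest disturbance and a safe lower-set, one trajectory can serve as the certificate. Sadraddini and Belta [1] introduced *s-sequences*: finite control sequences that, under the largest disturbance, lead some state safely to a point below itself. Repeating an s-sequence ensures safety without feedback.

In this work, we focus on the main theorem of [1], which is a near converse [1, Lemma 3 and Theorem 3]. Suppose that the safe lower-set is bounded and that the dynamics are strictly monotone in the disturbance. If any safe strategy exists, then an s-sequence of length $O(\varepsilon^{-n})$ exists after the disturbance bound is lowered by $\varepsilon$. We prove this theorem in full from one observation: the successors of a state under the lowered and the original disturbance bounds are opposite corners of a box, and the safe set has room for only so many disjoint boxes.

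The closest earlier argument is the one sketched in [1]. It places a grid on the safe set, finds an approximate return of a safe trajectory, and cancels the error with the disturbance margin. The journal version [2] also uses a partition into cells, and extends the result to temporal logic specifications, which we do not treat. We keep from [1] the idea of reusing a piece of a safe trajectory. The principle that sets of large total volume must overlap is classical, and underlies Poincaré's recurrence theorem [10] and Blichfeldt's theorem [11]. We are not aware of an earlier use of it for this problem. Other trajectory-based certificates for monotone systems are developed in [5], [6].

Our proof differs from the earlier one in three ways. First, there is no grid and no count of cells. Second, there is no approximate return, and hence no error to estimate and cancel. Third, the constant is simply the volume of the safe set, so boundedness can be weakened to finite volume.

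This work is also related to finite abstractions of monotone systems. Rounding states down is used in [9], and lower-sets on a grid are represented by their maximal elements in [7], [8]. We borrow these two devices for a supplementary result: for bounded safe sets, and under the same strict monotonicity, the length bound improves to $O(\varepsilon^{-(n-1)})$. The proof of the main theorem does not use this result.

Sec. II fixes notation and Sec. III states the problem. For completeness, Secs. IV and V recall why s-sequences suffice and how the system responds to them, using essentially the arguments of [1]. Sec. VI contains the new proof and depends only on Secs. II and III. Sec. VII gives two examples.

## II. Preliminaries

Let $\mathbb R_+^n=[0,\infty)^n$, and let $1_n$ be the vector whose $n$ entries equal one. We write $a\preceq b$ when the inequality holds in every component. For $a\preceq b$ in $\mathbb R_+^n$, let
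$$[a,b]=\{x: a\preceq x\preceq b\},\qquad \mathcal R(b)=[0,b].$$

**Definition 1.** A set $\mathcal S\subseteq\mathbb R_+^n$ is a *lower-set* if it contains $\mathcal R(x)$ whenever it contains $x$.

We write $\operatorname{vol}(\mathcal S)$ for outer Lebesgue measure, so no regularity of $\mathcal S$ is needed. The only property we use is that finitely many pairwise disjoint boxes in $\mathcal S$ have total volume at most $\operatorname{vol}(\mathcal S)$.

## III. Problem Statement and Approach

### A. Problem Formulation

Consider the system
$$x^+=f(x,w,u),\qquad f:\mathbb R_+^n\times\mathcal D\times\mathcal U\to\mathbb R_+^n, \tag{1}$$
with state $x$, disturbance $w$ and control $u$. The set $\mathcal U$ is arbitrary, and $f$ need not be continuous. The domain $\mathcal D\subseteq\mathbb R_+^m$ is a lower-set, and every disturbance bound mentioned below is understood to belong to it. We write $\Sigma(v)$ for system (1) with disturbances restricted to $\mathcal R(v)$.

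**Definition 2.** System (1) is *cooperative* if, for all $x$, $v$ and $u$,
$$x'\in\mathcal R(x),\ \ w\in\mathcal R(v)\quad\Longrightarrow\quad f(x',w,u)\in\mathcal R\big(f(x,v,u)\big). \tag{2}$$

Throughout, (1) is cooperative and the safe set $\mathcal S$ is a lower-set.

**Problem 1.** Find a *safe strategy* for $\Sigma(v)$. This consists of an initial state and a rule for choosing the controls, possibly using the whole past, that keeps the state in $\mathcal S$ at all times for every disturbance sequence in $\mathcal R(v)$.

### B. Approach

**Definition 3** ([1]). A list of controls $(u_0,\dots,u_{T-1})$ with $T\ge1$ is an *s-sequence* for $\Sigma(v)$ if there are states $y_0,\dots,y_T$ such that
$$y_{k+1}=f(y_k,v,u_k),\quad y_k\in\mathcal S\quad(0\le k<T),\qquad y_T\preceq y_0. \tag{3}$$

We derive Problem 1's solution from (3), and then (3), with a slightly smaller $v$, from a solution to Problem 1. Both directions rest on implication (2).

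## IV. Robust Controlled Invariant Set

**Definition 4.** A set $\Omega$ is a *robust control invariant set* (RCIS) for $\Sigma(v)$ if each $x\in\Omega$ has a control $u$ with $f(x,w,u)\in\Omega$ for all $w\in\mathcal R(v)$.

**Theorem 1** ([1]). *If (3) holds, then $\Omega=\bigcup_{k<T}\mathcal R(y_k)$ is an RCIS for $\Sigma(v)$ contained in $\mathcal S$. Repeating the s-sequence from any state in $\mathcal R(y_0)$ is a safe strategy.*

*Proof.* By (2), the control $u_k$ takes $\mathcal R(y_k)$ into $\mathcal R(y_{k+1})$ for every admissible disturbance, and $\mathcal R(y_T)\subseteq\mathcal R(y_0)$. All these boxes lie in the lower-set $\mathcal S$. ∎

## V. Limit Cycles and Attractive Sets

Given (3), extend the controls with period $T$ and set $y_{t+1}=f(y_t,v,u_t)$ for all $t\ge0$.

**Theorem 2** ([1]). *The limits $y_k^\infty=\lim_{r\to\infty}y_{rT+k}$ exist for $0\le k<T$. Under the periodic controls, the distance from any trajectory of $\Sigma(v)$ starting in $\mathcal R(y_0)$ to $\Gamma=\bigcup_{k<T}\mathcal R(y_k^\infty)$ tends to zero.*

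*Proof.* Induction using (2) gives $y_{t+T}\preceq y_t$, and $x_t\preceq y_t$ for any such trajectory $(x_t)$. Thus $y_{rT+k}$ is nonincreasing in $r$ and nonnegative, so it converges. For $t=rT+k$, the componentwise minimum of $x_t$ and $y_k^\infty$ lies in $\Gamma$. Its distance from $x_t$ is at most $\|y_t-y_k^\infty\|$, which tends to zero. ∎

Attraction here is asymptotic, and $\Gamma$ need not be reached in finite time. If $f$ is continuous in $x$, passing to the limit shows that the points $y_k^\infty$ form a periodic orbit.

## VI. Necessity of s-Sequences

We now prove the main theorem. The first assumption below is weaker than its counterpart in [1], where $\mathcal S$ is bounded. The second is the strict monotonicity assumption of [1].

**Assumption 1.** The safe set has finite volume.

**Assumption 2.** There is $\alpha>0$ such that, for all $x$, $u$, $\varepsilon>0$ and $w_1,w_2\in\mathcal D$,
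$$w_1+\varepsilon1_m\preceq w_2\quad\Longrightarrow\quad f(x,w_1,u)+\alpha\varepsilon1_n\preceq f(x,w_2,u).$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $v=w^*-\varepsilon1_m\succeq0$ with $\varepsilon>0$. If $\Sigma(w^*)$ has a safe strategy, then $\Sigma(v)$ has an s-sequence of length at most*
$$N=\left\lfloor\frac{\operatorname{vol}(\mathcal S)}{(\alpha\varepsilon)^n}\right\rfloor .$$

*Proof.* Run the strategy against the constant disturbance $w^*$, obtaining states $x_{k+1}=f(x_k,w^*,u_k)$ in $\mathcal S$. Put $a_{k+1}=f(x_k,v,u_k)$.

Each box $[a_k,x_k]$, $k\ge1$, lies in the lower-set $\mathcal S$ and has volume at least $(\alpha\varepsilon)^n$ by Assumption 2. Hence two of the first $N+1$ boxes meet: there is a point
$$z\in[a_i,x_i]\cap[a_j,x_j],\qquad 1\le i<j\le N+1.$$

Start at $z\in\mathcal R(x_i)$ and apply $u_i,\dots,u_{j-1}$ with disturbance $v$. By (2), each $u_k$ takes $\mathcal R(x_k)$ into $\mathcal R(a_{k+1})\subseteq\mathcal R(x_{k+1})\subseteq\mathcal S$. So the state stays in $\mathcal S$ and ends in $\mathcal R(a_j)\subseteq\mathcal R(z)$. This is (3), with length $j-i\le N$. ∎

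**Theorem 3** (Almost necessity). *Let (1) be cooperative, let $\mathcal S$ be a lower-set, and let Assumptions 1 and 2 hold. Put $c_1=2\operatorname{vol}(\mathcal S)/\alpha^n$ and $c_2=c_1^{1/n}$. For every $\varepsilon>0$:*

1. *If $\Sigma(w^*)$ has a safe strategy and $\varepsilon1_m\preceq w^*$, then $\Sigma(w^*-\varepsilon1_m)$ has an s-sequence of length less than $c_1/\varepsilon^n$.*
2. *If $\Sigma(w^*)$ has no s-sequence of length less than $T$, and $\varepsilon\ge c_2/T^{1/n}$, then $\Sigma(w^*+\varepsilon1_m)$ has no safe strategy.*

*Proof.* Part 1 is Lemma 1, where the factor 2 only serves to make the inequality strict. In part 2 we have $c_1/\varepsilon^n\le T$, so the claim is the contrapositive of part 1 with $w^*+\varepsilon1_m$ in place of $w^*$. ∎

**Remark 1.** After choosing the safe trajectory, the argument of [1], with cells of side $\alpha\varepsilon$, takes four steps:

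- it bounds the number of grid cells needed to cover $\mathcal S$;
- it finds an approximate return $x_j\preceq x_i+\alpha\varepsilon1_n$;
- it shows that the trajectory restarted at $x_i$ with disturbance $v$ ends at least $\alpha\varepsilon1_n$ below $x_j$;
- it combines the two estimates.

In Lemma 1, we restart at the common point $z$ instead of $x_i$. The relations $a_j\preceq z\preceq x_i$ then hold with no error term. Assumption 2 is used only to bound the volume of a box, and the dynamical part is the same inclusion that proves Theorem 1. A pigeonhole principle remains, now for volumes. The earlier argument is also short, so the simplification lies in the constructions and estimates removed rather than in the number of lines.

The proof of the main theorem is complete. We end the section with a supplementary bound that is stronger for small $\varepsilon$, at the price of using a lattice.

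**Proposition 1.** *Under the hypotheses of Lemma 1, suppose also that $\mathcal S\subseteq[0,M]^n$. Then $\Sigma(v)$ has an s-sequence of length at most $\big(1+M/(\alpha\varepsilon)\big)^{n-1}$.*

*Proof.* Let $\delta=\alpha\varepsilon$, and take $x_k,u_k$ as in Lemma 1. Round each component of $x_k$ down to a multiple of $\delta$, obtaining $q_k\in\mathcal S$. By (2) and Assumption 2,
$$f(q_k,v,u_k)\preceq f(x_k,v,u_k)\preceq x_{k+1}-\delta1_n\preceq q_{k+1}.$$
Let $P$ be the set of maximal elements of the finite set $\{q_k:k\ge0\}$. Two points that agree in their first $n-1$ components are comparable, so $|P|\le(1+M/\delta)^{n-1}$.

Each $p\in P$ is some $q_k$, and $q_{k+1}$ lies below an element of $P$. We can therefore choose a control $u(p)$ and a point $\sigma(p)\in P$ with $f(p,v,u(p))\preceq\sigma(p)$. The map $\sigma$ has a cycle $p_0,p_1,\dots,p_T=p_0$ with $1\le T\le|P|$.

Start at $p_0$ and apply $u(p_0),\dots,u(p_{T-1})$ with disturbance $v$. By (2), the state after $k$ steps lies in $\mathcal R(p_k)\subseteq\mathcal S$. In particular, the last state lies below $p_0$. ∎

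## VII. Case Studies

### A. Case Study 1: A planar switched system

The planar example of [1] has the form $x^+=A_ux+w$, with two nonnegative matrices $A_u$ and $w^*=(0.2,0.1)$. Its safe set is the triangle in $\mathbb R_+^2$ with vertices $(0,0)$, $(50,0)$ and $(0,50)$. Thus $\alpha=1$, $\operatorname{vol}(\mathcal S)=1250$ and $M=50$.

For $0<\varepsilon\le0.1$, Lemma 1 gives the length bound $1250/\varepsilon^2$, and Proposition 1 gives $1+50/\varepsilon$. An s-sequence of length 7 is reported in [1], so both bounds can be very conservative for an individual system.

### B. Case Study 2: Systems that need long s-sequences

Fix integers $n\ge2$ and $L\ge1$, and set
$$\varepsilon=\frac1{2L+2},\qquad \mathcal S=[0,1]^n,\qquad \mathcal D=\mathbb R_+^n,\qquad w^*=2\varepsilon1_n.$$
Let $p_0,\dots,p_{K-1}$ be the points $2\varepsilon b$, where $b$ ranges over the nonnegative integer vectors whose entries sum to $L$. Take $\mathcal U=\mathbb Z/K\mathbb Z$, read the indices of the $p_u$ modulo $K$, and define
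$$f(x,w,u)=\begin{cases}w+p_{u+1},&x\preceq p_u+w^*,\\ w+2\cdot1_n,&\text{otherwise.}\end{cases}$$
The first case holds on a lower-set and gives the smaller value, so the system is cooperative. Assumption 2 holds with $\alpha=1$. Starting at the origin and applying $u_k=k \bmod K$ keeps $x_k\preceq p_k+w^*\preceq1_n$. Hence $\Sigma(w^*)$ has a safe strategy.

Now consider any s-sequence of length $T$ for $v=w^*-\varepsilon1_n=\varepsilon1_n$, and put $u_T=u_0$. All of $y_0,\dots,y_T$ lie in $\mathcal S$, so every step uses the first case of $f$. Together with $y_T\preceq y_0$, this gives
$$p_{u_k+1}+\varepsilon1_n=y_{k+1}\preceq p_{u_{k+1}}+2\varepsilon1_n\qquad(0\le k<T).$$
The entries of the points $p_u$ are multiples of $2\varepsilon$, so $p_{u_k+1}\preceq p_{u_{k+1}}$. These two points have the same sum of entries and are therefore equal. Thus $u_{k+1}=u_k+1$ modulo $K$ at every step. Since $u_T=u_0$, the length $T$ is a multiple of $K$, and
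$$T\ge K=\binom{L+n-1}{n-1}\ge\frac{(L+1)^{n-1}}{(n-1)!}=\frac{1}{(n-1)!\,(2\varepsilon)^{n-1}}.$$

Letting $L\to\infty$ shows that no bound $c/(\alpha\varepsilon)^r$ with $r<n-1$ and $c$ depending only on $\mathcal S$ holds for all systems. The system in this construction varies with $\varepsilon$, so we make no claim about the best rate for one fixed system.

## References

[1] S. Sadraddini and C. Belta, "Safety control of positive monotone systems with bounded uncertainties," arXiv:1603.07419, 2016. Also listed as "Safety control of monotone systems with bounded uncertainties."

[2] S. Sadraddini and C. Belta, "Formal synthesis of control strategies for positive monotone systems," *IEEE Transactions on Automatic Control*, vol. 64, 2019. arXiv:1702.08501.

[3] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, pp. 1747–1767, 1999.

[4] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Transactions on Automatic Control*, vol. 48, pp. 1684–1698, 2003.

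[5] A. Saoud and M. Arcak, "Characterization, verification and computation of robust controlled invariants for monotone dynamical systems," *Mathematics of Control, Signals, and Systems*, vol. 36, pp. 71–100, 2024.

[6] F. Galarza-Jimenez, M. Zamani, and S. Jafarpour, "Trajectory-based safety of monotone systems: Verification and control synthesis," arXiv:2605.16660, 2026.

[7] E. Ivanova, A. Saoud, and A. Girard, "Lazy controller synthesis for monotone transition systems and directed safety specifications," *Automatica*, vol. 135, 109993, 2022.

[8] Y. Sonmez, M. Khaled, M. Zamani, and M. Arcak, "Real-time synthesis of robust controlled invariant sets for monotone systems," arXiv:2609.14115, 2026.

[9] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak, "Complete abstractions of monotone control systems: From model-based to data-driven systems," arXiv:2608.06689, 2026.

[10] H. Poincaré, "Sur le problème des trois corps et les équations de la dynamique," *Acta Mathematica*, vol. 13, pp. 1–270, 1890.

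[11] H. F. Blichfeldt, "A new principle in the geometry of numbers, with some applications," *Transactions of the American Mathematical Society*, vol. 15, pp. 227–235, 1914.
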